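# Minimax Estimation of Kernel Stein Discrepancy from a Markov Chain: A Cutoff at the Logarithm of the Effective Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

From independent observations, the kernel Stein discrepancy (KSD) can be estimated at the Hilbert–Schmidt scale of the Stein covariance operator $C_\star$. This improves on the plug-in estimator by the fourth root of the effective rank $r$ of $C_\star$. We ask how long a Markov chain must run before the same gain is available. For a stationary chain with relaxation time $\tau$, the U-statistic can lose the whole gain. A statistic that pairs the two ends of the run attains the scale $\sqrt{\tau\|C_\star\|_{\rm HS}/n}$ once $n\ge(1+\eta)\tau\log r$. This holds for every target and kernel, under second moments and with no bound on the mixing time. The threshold is sharp. For well-conditioned log-concave targets and Gaussian or inverse multiquadric kernels with bandwidth of order $\sqrt d$, the minimax risk at $n=\beta\tau\log r$, $\beta<1$, exceeds that scale by $r^{(1-\beta)/4+o(1)}$, even for reversible chains.

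## 1 Introduction

An approximate MCMC sampler converges to a law $P$ that differs from its target $P_0$. The KSD [2, 3, 4] measures this error using only the score of $P_0$, and it is usually estimated from the output of the sampler.

The minimax theory of this problem concerns independent data. The rate $n^{-1/2}$ is optimal by [5, 6]. Gogolashvili [1] showed that at a fixed target the minimax scale is $\sqrt{\|C_\star\|_{\rm HS}/n}$. The square-root U-statistic attains it, while the V-statistic has risk of order $\sqrt{\operatorname{tr}(C_\star)/n}$. On this basis [1] recommends the U-statistic for MCMC diagnostics in high dimension. Its gain comes from the independence of distinct observations, so it is natural to ask when the gain survives along a chain.

Two lines of work treat dependent data. The first bounds the error of the whole empirical embedding, under a covariance condition [7] or a spectral gap [8]. For the KSD this approach gives the trace scale $\sqrt{\tau\operatorname{tr}(C_\star)/n}$. The second bounds degenerate U-statistics under absolute regularity or ergodicity in total variation [9, 10, 11]. Those bounds involve mixing coefficients that a spectral gap does not control [12].

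It is known that dependence changes the limit law of a degenerate U-statistic [13, 3]. Wang and Shao [14] remove the resulting bias in high-dimensional mean tests by trimming pairs that are close in time, and Kim and Ramdas [15] pair two parts of a sample. Our estimator combines these two devices. What is new is its guarantee under a spectral gap alone, and a matching lower bound on the run length that applies to all estimators.

**Contributions.** Let $t=n/\tau$ be the length of the run in relaxation times. For every target and kernel we obtain risk of order at most

$$
e^{-t/4}\sqrt{\operatorname{tr}(C_\star)}+\sqrt{\frac{\|C_\star\|_{\rm HS}}{1+(t-\log r)_+}} .
$$

Beyond $t=\log r$ this improves on the trace scale by up to $r^{1/4}$, a factor that can be exponential in the dimension.

For well-conditioned log-concave targets and wide kernels, we prove a lower bound that matches up to a power of $t$, for all dimensions and all $t\ge2$. Together the two bounds locate a cutoff at $t=\log r$. A bias calculation suggests that half of this length should suffice. We show that it does not, by building reversible chains whose temporal correlation matrix is random and has a density. This randomness hides a change in the invariant law.

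**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for a Hilbert norm, $\preceq$ for the order on self-adjoint operators, and $\circ$ for the entrywise product. Constants in $\lesssim$ and $\asymp$ are absolute unless their dependence is indicated. Logarithms are natural.

**Organization.** Section 2 defines the model and the estimator. Section 3 states the results and proves the upper bound. The lower bounds are proved in the appendices.

## 2 Setup

Let $P_0$ have a positive $C^1$ density $p_0$ on $\mathbb R^d$, with score $s_0=\nabla\log p_0$. Let $k\in C^{1,1}$ be a positive definite kernel with RKHS $\mathcal H_k$, and put $\mathcal H=\mathcal H_k^d$. The Stein feature and Stein kernel are

$$
\xi(x)=s_0(x)k(x,\cdot)+\nabla_xk(x,\cdot),\qquad K(x,y)=\langle\xi(x),\xi(y)\rangle .
$$

If $\mathbb E_PK(X,X)<\infty$, let $\mu_P$ and $\Sigma_P$ be the mean and the covariance operator of $\xi(X)$ under $P$. Then $\operatorname{KSD}(P_0,P)=\|\mu_P\|$.

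**Assumption 1.** $0<\mathbb E_{P_0}K(X,X)<\infty$ and $\mu_{P_0}=0$.

This assumption is in force throughout. Set

$$
C_\star=\Sigma_{P_0},\qquad r=r_{\rm eff}(C_\star)=\frac{\operatorname{tr}(C_\star)^2}{\|C_\star\|_{\rm HS}^2}\ge1 .
$$

For $A\ge4$, the off-diagonal and diagonal classes of [1] are

$$
\mathcal P(A)=\{P:\mathbb E_{P\otimes P}K(X,Y)^2\le A\|C_\star\|_{\rm HS}^2\},\qquad
\mathcal D(A)=\{P:\mathbb E_PK(X,X)\le A\operatorname{tr}(C_\star)\}.
$$

Since $\mathbb E_{P\otimes P}K^2=\|\Sigma_P+\mu_P\otimes\mu_P\|_{\rm HS}^2$, the first class forces $\operatorname{KSD}^2\le\sqrt A\,\|C_\star\|_{\rm HS}$. To see the full range between the two scales, we centre this condition and use

$$
\mathcal C(A)=\{P\in\mathcal D(A):\|\Sigma_P\|_{\rm HS}\le A\|C_\star\|_{\rm HS}\}\ \supseteq\ \mathcal P(A)\cap\mathcal D(A).
$$

The cutoff will be proved for both $\mathcal C(A)$ and $\mathcal P(A)\cap\mathcal D(A)$.

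We observe a stationary Markov chain $X_1,\dots,X_n$ with unknown transition operator $Q$ and unknown invariant law $P$. For $\tau\ge1$, the chain has *relaxation time at most $\tau$* if

$$
\|Qf\|_{L^2(P)}\le\rho\,\|f\|_{L^2(P)}\quad\text{whenever }\mathbb E_Pf=0,\qquad \rho:=e^{-1/\tau}.
\tag{1}
$$

An example is the *sticky chain*, which stays in place with probability $\rho$ and otherwise draws a fresh point from $P$. We write $t=n/\tau$ and study

$$
\mathcal R(n,\tau)=\inf_{\hat\theta}\ \sup\ \mathbb E\bigl|\hat\theta-\operatorname{KSD}(P_0,P)\bigr| ,
$$

where the supremum is over chains satisfying (1) with $P\in\mathcal C(A)$.

For an integer $1\le\ell\le n/2$, define

$$
B_\ell=\frac1{\ell^2}\sum_{i=1}^{\ell}\ \sum_{j=n-\ell+1}^{n}K(X_i,X_j),\qquad
\widehat{\operatorname{KSD}}_\ell=\sqrt{(B_\ell)_+}.
$$

## 3 Main Results

### 3.1 Upper bound

Two random elements $Y,Y'$ have *maximal correlation* at most $\delta$ if $\operatorname{Cov}(f(Y),g(Y'))^2\le\delta^2\operatorname{Var}f(Y)\operatorname{Var}g(Y')$ for all square-integrable real $f,g$. Such a pair need not be close to independent in total variation. Its inner product can nevertheless be controlled.

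**Lemma 1 (Decoupling).** *Let $Y,Y'$ be centred random elements of $\mathcal H$ with maximal correlation at most $\delta$. If both covariance operators are $\preceq\Gamma$, with $\Gamma$ trace class, then*

$$
\bigl(\mathbb E|\langle Y,Y'\rangle|\bigr)^2\le2\bigl(\|\Gamma\|_{\rm HS}^2+\delta\operatorname{tr}(\Gamma)^2\bigr).
$$

*Proof.* We may assume $\Gamma\ne0$. Put

$$
w(y)=\bigl(1+\|y\|^2/\operatorname{tr}\Gamma\bigr)^{1/2},\qquad F(y)=\frac{y\otimes y}{w(y)} .
$$

Then $0\preceq\mathbb EF(Y)\preceq\Gamma$. Since $\|F(y)\|_{\rm HS}^2\le\operatorname{tr}(\Gamma)\|y\|^2$, we also have $\mathbb E\|F(Y)\|_{\rm HS}^2\le\operatorname{tr}(\Gamma)^2$. The same bounds hold for $Y'$.

Apply the correlation bound to each coordinate of $F$ in an orthonormal basis of the Hilbert–Schmidt operators, and sum using Cauchy–Schwarz. This gives

$$
\mathbb E\frac{\langle Y,Y'\rangle^2}{w(Y)w(Y')}
=\mathbb E\langle F(Y),F(Y')\rangle_{\rm HS}
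\le\|\Gamma\|_{\rm HS}^2+\delta\operatorname{tr}(\Gamma)^2 .
$$

Finally $\mathbb E[w(Y)w(Y')]\le2$, and Cauchy–Schwarz yields the claim. ∎

**Theorem 2 (Upper bound).** *For every stationary chain satisfying (1) with $\mathbb E_PK(X,X)<\infty$,*

$$
\Bigl(\mathbb E\bigl|\widehat{\operatorname{KSD}}_\ell-\operatorname{KSD}(P_0,P)\bigr|^2\Bigr)^{1/2}
\le6\sqrt{\frac\tau\ell}\,\Bigl(\|\Sigma_P\|_{\rm HS}+e^{-\frac{n-2\ell}{2\tau}}\operatorname{tr}(\Sigma_P)\Bigr)^{1/2}.
\tag{2}
$$

*Consequently, for $t\ge2$,*

$$
\mathcal R(n,\tau)\lesssim_A e^{-t/4}\sqrt{\operatorname{tr}(C_\star)}+\sqrt{\frac{\|C_\star\|_{\rm HS}}{1+(t-\log r)_+}} .
\tag{3}
$$

*In particular, if also $t\ge(1+\eta)\log r$ with $\eta>0$, then $\mathcal R(n,\tau)\lesssim_{A,\eta}\sqrt{\tau\|C_\star\|_{\rm HS}/n}$.*

*Proof.* Let $Y$ and $Y'$ be the averages of $\xi(X_i)-\mu_P$ over the first and the last $\ell$ indices. Applying (1) to linear functionals of $\xi$ shows that their covariance operators are at most

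$$
\frac{1+\rho}{1-\rho}\,\frac{\Sigma_P}{\ell}\ \preceq\ \Gamma:=\frac{3\tau}{\ell}\Sigma_P .
$$

By the Markov property, the maximal correlation of the two blocks is at most that of $X_\ell$ and $X_{n-\ell+1}$. It is therefore at most $\delta=\rho^{\,n-2\ell}$.

Write $\theta=\|\mu_P\|$, so that $B_\ell=\theta^2+\langle\mu_P,Y+Y'\rangle+\langle Y,Y'\rangle$. We have $|\sqrt{x_+}-\sqrt{y_+}|\le|x-y|^{1/2}$ and, for $\theta>0$, $|\sqrt{x_+}-\theta|\le|x-\theta^2|/\theta$. Hence

$$
\bigl|\widehat{\operatorname{KSD}}_\ell-\theta\bigr|\le|\langle Y,Y'\rangle|^{1/2}+\frac{|\langle\mu_P,Y+Y'\rangle|}{\theta},
$$

where the last term is absent if $\theta=0$. By Lemma 1, the first term has $L^2$ norm at most $2^{1/4}(\|\Gamma\|_{\rm HS}+\sqrt\delta\operatorname{tr}\Gamma)^{1/2}$. The second has $L^2$ norm at most $2\|\Gamma\|_{\rm op}^{1/2}$. Since $(2+2^{1/4})\sqrt3<6$, this proves (2).

For (3), let $u=\max\{1,(t-\log r)/2\}$ and $\ell=\lfloor\tau u\rfloor$. Then $\tau u/2\le\ell\le n/2$, and

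$$
e^{-\frac{n-2\ell}{2\tau}}\operatorname{tr}(C_\star)\le e^{u-t/2}\operatorname{tr}(C_\star)=\max\bigl\{e^{1-t/2}\operatorname{tr}(C_\star),\ \|C_\star\|_{\rm HS}\bigr\}.
$$

Substituting in (2) gives (3). The last claim follows because the first term of (3) equals $e^{-(t-\log r)/4}\|C_\star\|_{\rm HS}^{1/2}$. ∎

The choice $\ell=\lfloor n/4\rfloor$ requires no knowledge of $\tau$ or $r$, and attains the Hilbert–Schmidt scale for $t\ge\max\{4,2\log r\}$. If the chain starts from a law $\nu\neq P$, Cauchy–Schwarz bounds its mean absolute error by $(1+\chi^2(\nu,P))^{1/2}$ times the right side of (2).

### 3.2 Lower bounds

The sticky chain gives two simple bounds for general targets and kernels.

**Proposition 3 (General lower bounds).**

*(a) For all $t\ge t_0(P_0,k)$, we have $\mathcal R(n,\tau)\gtrsim\sqrt{\tau\|C_\star\|_{\rm HS}/n}$.*

*(b) If $A\ge2\,\mathbb E_{P_0}K(X,X)^2/\operatorname{tr}(C_\star)^2$, then $\mathcal R(n,\tau)\ge e^{-t}\sqrt{\operatorname{tr}(C_\star)/(16A)}$ for all $n$.*

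The proof is in Appendix A. By (b), a risk of order $\|C_\star\|_{\rm HS}^{1/2}$ requires $t\ge\frac14\log r-O_A(1)$. This bound comes from the rare event that the chain never moves, so it says nothing about typical runs.

It also leaves the constant open. The bias of $B_\ell$ is at most $\delta\operatorname{tr}\Gamma$, which reaches the Hilbert–Schmidt scale after a gap of $\frac12\tau\log r$ steps. Lemma 1 has $\sqrt\delta$ in place of $\delta$ and needs twice that gap. We now show that the longer run is necessary.

**Assumption 2.** The target is $p_0\propto e^{-V}$ with $V$ smooth and $I\preceq\nabla^2V\preceq\kappa I$. The kernel is

$$
k(x,y)=\int e^{-\gamma|x-y|^2}\,\pi(d\gamma),
$$

where $\pi$ is a probability measure on $[0,\infty)$ with $\int\gamma^2\,\pi(d\gamma)\le\alpha^2/d^2$.

This covers the Gaussian kernel with $\gamma=\alpha/d$ and the inverse multiquadric kernels $(1+|x-y|^2/d)^{-b}$, $b>0$. Their bandwidth has the order given by the median heuristic. Assumption 2 implies Assumption 1 by integration by parts. Lemma 9 in Appendix C shows that $\operatorname{tr}(C_\star)\asymp d$, $\|C_\star\|_{\rm HS}\asymp\sqrt d$ and $r\asymp d$, with constants depending on $(\alpha,\kappa)$.

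**Theorem 4 (Sharp lower bound).** *Under Assumption 2 there are $c,A_0>0$, depending only on $(\alpha,\kappa)$, such that the following holds for all $d$, $A\ge A_0$, $\tau\ge1$ and $t\ge2$.*

*(a) For every estimator $\hat\theta$ there is a reversible chain satisfying (1), with $P\in\mathcal C(A)$, such that*

$$
\mathbb P\Bigl(\bigl|\hat\theta-\operatorname{KSD}(P_0,P)\bigr|\ge c\,\Delta\Bigr)\ge c,\qquad
\Delta=\frac{e^{-t/4}}{t^3}\sqrt{\operatorname{tr}(C_\star)}+\sqrt{\frac{\|C_\star\|_{\rm HS}}{t}} .
$$

*(b) If $r\ge e$ and $t\le\log r-12\log\log r$, the same holds with $\Delta=\|C_\star\|_{\rm HS}^{1/2}$ and $P\in\mathcal P(A)\cap\mathcal D(A)$.*

The main step does not involve a kernel. Write $G_z=N(\sqrt\varepsilon\,z,(1-\varepsilon)I_d)$.

**Proposition 5 (Indistinguishable chains).** *For every $\eta\in(0,1)$ there is $c_\eta\in(0,1]$ with the following property. Let $\tau\ge1$, $t\ge2$ and*

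$$
0<\varepsilon\le c_\eta\max\Bigl\{t^{-6}e^{-t/2},\ \frac1{t\sqrt d}\Bigr\}.
\tag{4}
$$

*There are two priors on stationary reversible chains on $\mathbb R^d$ satisfying (1). Under the first, the invariant law is $N(0,I_d)$. Under the second, it is $G_Z$ with $Z\sim N(0,I_d)$. The two mixture laws of $(X_1,\dots,X_n)$ are within $\eta$ in total variation.*

The second range in (4) is the classical detection boundary for about $t$ independent draws. The first range is the new one, and it does not depend on $d$. A mean of squared norm about $d\,t^{-6}e^{-t/2}$ can thus be hidden in any dimension. Proposition 5 is proved in Appendix B, and Theorem 4 in Appendix C.

### 3.3 Minimax optimality and the cutoff

Theorem 2 and Proposition 3(a) show that for every target and kernel, and all large $t$,

$$
\mathcal R(n,\tau)\asymp_A\sqrt{\tau\|C_\star\|_{\rm HS}/n}.
$$

Under Assumption 2 we can say where this regime begins.

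**Corollary 6 (Cutoff).** *Let Assumption 2 hold with $\alpha,\kappa$ and $A\ge A_0$ fixed. Let $d\to\infty$, with $\tau\ge1$ varying arbitrarily, and suppose that $n/(\tau\log r)\to\beta\in(0,\infty)$. Then*

$$
\frac{\mathcal R(n,\tau)}{\sqrt{\tau\|C_\star\|_{\rm HS}/n}}=
\begin{cases}
r^{(1-\beta)/4+o(1)},&\beta<1,\\[2pt]
\Theta(1),&\beta>1.
\end{cases}
$$

*Over $\mathcal P(A)\cap\mathcal D(A)$, the minimax risk has order $\sqrt{\tau\|C_\star\|_{\rm HS}/n}$ if $\beta>1$. If $\beta<1$, it has order $\|C_\star\|_{\rm HS}^{1/2}$, which the constant estimator $0$ attains. All statements remain true if the chains are required to be reversible.*

*Proof.* We have $t=r^{o(1)}$ and $e^{-t/4}\sqrt{\operatorname{tr}(C_\star)}=r^{(1-\beta)/4+o(1)}\|C_\star\|_{\rm HS}^{1/2}$. The display follows from Theorems 2 and 4(a). For the smaller class and $\beta<1$, use Theorem 4(b) and $\operatorname{KSD}^2\le\sqrt A\|C_\star\|_{\rm HS}$. For $\beta>1$, use Theorem 2 and the last paragraph of Appendix C. ∎

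On a logarithmic scale, the risk over $\mathcal C(A)$ moves linearly from the trace scale to the Hilbert–Schmidt scale as $\beta$ goes from $0$ to $1$. For comparison, two independent draws give risk $O(\|C_\star\|_{\rm HS}^{1/2})$, by the proof of Theorem 2 with $\delta=0$ and $\Gamma=\Sigma_P$. In the worst case, a run of $0.99\log r$ relaxation times is therefore worth less than two independent draws.

The U-statistic need not reach the minimax scale however long the run is. Let $U_n$ be the average of $K(X_i,X_j)$ over $i\ne j$, and let $\widehat{\operatorname{KSD}}_U=\sqrt{(U_n)_+}$.

**Proposition 7 (The U-statistic returns to the trace scale).** *For every $\tau\ge1$, the sticky chain with invariant law $P_0$ satisfies*

$$
\liminf_{n\to\infty}\sqrt n\;\mathbb E\,\widehat{\operatorname{KSD}}_U\ge\tfrac1{68}\sqrt{\tau\operatorname{tr}(C_\star)} .
$$

This quantifies the known effect of serial dependence [13, 14]; the proof is in Appendix A. The U-statistic loses the factor $r^{1/4}$ here, just as the V-statistic does for independent data [1].

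### 3.4 Dimension dependence at a Gaussian target

Take $P_0=N(0,I_d)$ and $k(x,y)=e^{-\gamma|x-y|^2}$. If $\gamma=\alpha/d$, Assumption 2 holds with $\kappa=1$. For $A\ge A_0$, all $d$ and all $t\ge2$, with constants depending on $(\alpha,A)$,

$$
\frac{\sqrt d\,e^{-t/4}}{t^3}+\frac{d^{1/4}}{\sqrt t}\ \lesssim\ \mathcal R(n,\tau)\ \lesssim\ \sqrt d\,e^{-t/4}+\frac{d^{1/4}}{\sqrt{1+(t-\log d)_+}} .
$$

The cutoff is at $n=\tau\log d$.

If $\gamma>0$ is fixed, then $r\asymp_\gamma(1+8\gamma)^{d/2}$ by [1]. Since $K(x,x)=|x|^2+2\gamma d$, Proposition 3(b) applies for $A\ge6$. The run length needed to reach the Hilbert–Schmidt scale over $\mathcal C(A)$ therefore lies between $\frac18-o(1)$ and $\frac12+\eta$ times $\tau d\log(1+8\gamma)$, for any fixed $\eta>0$ and large $d$. The exponential gain found in [1] is recovered after a number of relaxation times that is linear in the dimension.

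## 4 Conclusion

For independent data, the effective rank measures how much easier the KSD is to estimate than the Stein embedding. For a Markov chain, its logarithm also measures how long one must wait for that advantage. A spectral gap and second moments suffice after $(1+\eta)\tau\log r$ steps, and the constant $1$ cannot be lowered.

Two finer questions remain. Under Assumption 2, our bounds locate the value of $t$ at which the risk reaches $\|C_\star\|_{\rm HS}^{1/2}$ only within $O(\log\log r)$. For other kernels, including the fixed-bandwidth Gaussian kernel, we have placed the constant in the threshold only between $1/4$ and $1$.

## A Proofs of Propositions 3 and 7

**Proposition 3(a).** We use the lower bound of [1, Theorem 5 and Appendix D]. For all large $N$, every estimator based on $N$ independent draws has risk $\gtrsim\sqrt{\|C_\star\|_{\rm HS}/N}$ at some $P$ with $dP/dP_0\le2$. Such laws belong to $\mathcal C(A)$.

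The expected number of refreshments of the sticky chain is at most $n(1-\rho)\le t$. With probability at least $1/2$, the run therefore uses at most $N=1+\lceil2t\rceil$ draws. Conditionally on this event it can be simulated from $N$ independent draws without knowledge of $P$. Randomization does not help under a convex loss, so $\mathcal R(n,\tau)$ is at least half of the bound above.

**Proposition 3(b).** Let $\hat\theta$ have maximal risk $R$, and put $h(x)=\hat\theta(x,\dots,x)$. Let $E=\{x:K(x,x)\le A\operatorname{tr}(C_\star)\}$. For $x\in E$, the point mass at $x$ lies in $\mathcal C(A)$, so $|h(x)|\ge\|\xi(x)\|-R$. The sticky chain with invariant law $P_0$ never refreshes with probability $\rho^{n-1}\ge e^{-t}$. Thus

$$
R\ge e^{-t}\,\mathbb E_{P_0}|h|\ge e^{-t}\bigl(\mathbb E_{P_0}[\|\xi\|\mathbf 1_E]-R\bigr).
$$

The condition on $A$ gives $\mathbb E_{P_0}[\|\xi\|^2\mathbf 1_{E^c}]\le\operatorname{tr}(C_\star)/2$. Hence $\mathbb E_{P_0}[\|\xi\|\mathbf 1_E]\ge\sqrt{\operatorname{tr}(C_\star)/(4A)}$, and the claim follows. ∎

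**Proposition 7.** Write $\sum_i\xi(X_i)=\sum_jL_j\xi_j$. Here the $L_j$ are the geometric holding times, with the last one truncated, and the $\xi_j$ are independent features drawn under $P_0$. Almost surely, $\max_jL_j=o(\sqrt n)$ and

$$
\frac1n\sum_jL_j^2\to v:=\frac{1+\rho}{1-\rho}\ge2\tau .
$$

Given the holding times, Lindeberg's theorem applies in any finite set of eigendirections of $C_\star$. After division by $\sqrt n$, the other directions contribute a second moment of $v+o(1)$ times the sum of their eigenvalues. Together with the ergodic theorem this gives

$$
(n-1)U_n=\Bigl\|n^{-1/2}\sum_i\xi(X_i)\Bigr\|^2-\frac1n\sum_iK(X_i,X_i)\ \Rightarrow\ v\|G\|^2-\operatorname{tr}(C_\star),
$$

where $G\sim N(0,C_\star)$.

Since $\mathbb E\|G\|^4\le3\operatorname{tr}(C_\star)^2$, the Paley–Zygmund inequality shows that $\|G\|^2\ge\frac34\operatorname{tr}(C_\star)$ with probability at least $1/48$. On that event the limit is at least $\tau\operatorname{tr}(C_\star)/2$. Fatou's lemma and $48\sqrt2<68$ complete the proof. ∎

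## B Proof of Proposition 5

**Lemma 8.** *Let $N\ge2$ and $\lambda,\varepsilon,\zeta\in(0,1)$. There are two priors on stationary reversible chains on $\mathbb R^d$, with invariant laws as in Proposition 5, whose transition operators have norm at most $\lambda$ on mean-zero functions. The mixture laws of their first $N$ states are within*

$$
N^3\lambda^{-N/2}\varepsilon+\zeta
$$

*in total variation.*

*Proof.* We first use a chain with auxiliary variables, and then remove them.

**Step 1: a chain on matrices.** Let $J=N+1$. Let $W_1,E_1,E_2,\dots$ be standard Gaussian $J\times d$ matrices, and let $O_1,O_2,\dots$ be Haar distributed on the orthogonal group $O(J)$, all independent. Define

$$
W_{i+1}=\sqrt\lambda\,O_iW_i+\sqrt{1-\lambda}\,E_i,\qquad Y_i=W_i^\top e_1\in\mathbb R^d .
$$

The chain $(W_i)$ is stationary, and its transition operator is $\Pi M$. Here $M$ is the Ornstein–Uhlenbeck operator, which multiplies Hermite polynomials of degree $m$ by $\lambda^{m/2}$, and $\Pi f(w)=\mathbb Ef(O_1w)$ is an orthogonal projection. These self-adjoint operators commute, so the chain is reversible.

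Since $-I\in O(J)$, the function $\Pi f$ is even. If $f$ has mean zero, $\Pi f$ therefore contains only degrees $m\ge2$. It follows that $\|\Pi Mf\|_2\le\lambda\|f\|_2$.

**Step 2: the law of the path.** Put $R_1=I$, $R_i=O_{i-1}\cdots O_1$ and $u_i=R_i^\top e_1$. Given the $O_i$, the $d$ coordinate processes of $(Y_i)_{i\le N}$ are independent centred Gaussian vectors in $\mathbb R^N$. Their covariance is $\Lambda\circ\Omega$, where

$$
\Lambda_{ij}=\lambda^{|i-j|/2},\qquad\Omega_{ij}=\langle u_i,u_j\rangle .
$$

The matrices $R_2,\dots,R_N$ are independent and Haar distributed. By rotation invariance, $\Omega$ has the law of the Gram matrix of $N$ independent uniform unit vectors in $\mathbb R^J$.

Let $\mathcal E$ be the convex body of $N\times N$ correlation matrices, which has dimension $D=N(N-1)/2$. Such a Gram matrix has density proportional to $(\det\Omega)^{(J-N-1)/2}$ on $\mathcal E$ [16, Theorem 5.1.3]. Because $J=N+1$, the matrix $\Omega$ is **uniform** on $\mathcal E$.

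**Step 3: hiding the mean.** Let $Z\sim N(0,I_d)$ be independent of everything else, and put $Y_i'=\sqrt\varepsilon Z+\sqrt{1-\varepsilon}\,Y_i$. Given the $O_i$, the coordinate processes of $Y'$ are again independent centred Gaussian vectors. Their covariance is

$$
(1-\varepsilon)\Lambda\circ\Omega+\varepsilon\mathbf 1\mathbf 1^\top=\Lambda\circ\Omega',\qquad
\Omega'=(1-\varepsilon)\Omega+\varepsilon H,\quad H_{ij}=\lambda^{-|i-j|/2}.
$$

The paths $Y$ and $Y'$ are obtained from $\Omega$ and $\Omega'$ by the same randomization. The matrix $\Omega'$ is uniform on $\mathcal E'=(1-\varepsilon)\mathcal E+\varepsilon H$, which has smaller volume than $\mathcal E$. Hence

$$
\operatorname{TV}(Y,Y')\le\operatorname{TV}(\Omega,\Omega')=1-\frac{\operatorname{vol}(\mathcal E\cap\mathcal E')}{\operatorname{vol}(\mathcal E)} .
$$

Let $a=N\lambda^{-N/2}\varepsilon\ge\varepsilon$. We may assume $a+\varepsilon<1$, since otherwise $N^2a\ge1$ and (5) below is trivial. Consider

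$$
\mathcal F=(1-\varepsilon-a)\mathcal E+aI+\varepsilon H .
$$

Convexity and $I\in\mathcal E$ give $\mathcal F\subseteq\mathcal E'$. The matrix $aI+\varepsilon H$ is diagonally dominant, hence positive semidefinite, and its diagonal entries equal $a+\varepsilon$. So $\mathcal F\subseteq\mathcal E$ as well, and

$$
\operatorname{TV}(Y,Y')\le1-(1-\varepsilon-a)^D\le2aD\le N^3\lambda^{-N/2}\varepsilon .
\tag{5}
$$

**Step 4: removing the auxiliary variables.** We construct a random Borel bijection $\Phi:\mathbb R^{J\times d}\to\mathbb R^d$, independent of $W$ and $Z$, that maps standard Gaussian measure to standard Gaussian measure and satisfies

$$
\operatorname{TV}\bigl((\Phi(W_i))_{i\le N},(Y_i)_{i\le N}\bigr)\le\zeta/2 .
\tag{6}
$$

The matrix $\Lambda\circ\Omega$ is positive definite, so $(Y_i)_{i\le N}$ has a density with respect to $N(0,I_d)^{\otimes N}$. In particular, $W_1,\dots,W_N$ are almost surely distinct.

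Take a finite partition of $\mathbb R^d$ into Borel cells of positive measure. Given $W$, draw $Y_1^\circ,\dots,Y_N^\circ$ independently, with $Y_i^\circ$ distributed as $N(0,I_d)$ conditioned on the cell containing $Y_i$. The density of $Y^\circ$ is the average of the density of $Y$ over products of cells. By martingale convergence, we can choose the partition so that $\operatorname{TV}(Y,Y^\circ)\le\zeta/4$.

For each cell $S$, let $\hat S=\{w:w^\top e_1\in S\}$. The sets $S$ and $\hat S$ have the same Gaussian measure. Every atomless standard Borel probability space is isomorphic to $[0,1)$ with Lebesgue measure [17, Theorem 17.41]. We use this to identify both sets, with their normalized measures, with $[0,1)$.

In these coordinates, define $\Phi:\hat S\to S$ as follows. Cut $[0,1)$ into $L$ equal intervals, permute them uniformly at random, and shift each interval cyclically by an independent uniform amount. Do this independently for each cell. The resulting map is a measure-preserving bijection.

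As $L\to\infty$, the points $W_1,\dots,W_N$ lie in distinct intervals with probability tending to one. Given such a path $W$, the law of $(\Phi(W_i))_i$ is that of $Y^\circ$ conditioned on its points lying in distinct intervals. The conditioning event has probability at least $1-N^2/L$. This proves (6) for large $L$.

Finally, define

$$
X_i=\Phi(W_i),\qquad X_i'=\sqrt\varepsilon Z+\sqrt{1-\varepsilon}\,\Phi(W_i).
$$

For fixed $(\Phi,Z)$, both processes are bijective images of $(W_i)$. They are therefore reversible Markov chains with the norm bound of Step 1, and their invariant laws are $N(0,I_d)$ and $G_Z$. By (6), the mixture law of $X$ is within $\zeta/2$ of that of $Y$, and the same holds for $X'$ and $Y'$. Combining this with (5) proves the lemma. ∎

**The first range of (4).** Take $\zeta=\eta/4$. If $\tau\le t$, then $n\le t^2$. Lemma 8 with $N=n$ and $\lambda=\rho$ gives a distance of at most $t^6e^{t/2}\varepsilon+\eta/4$, which suffices.

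If $\tau>t$, we slow down a faster chain. Put

$$
\lambda=1-1/t,\qquad p=t/\tau,\qquad b=2/\sqrt\eta,\qquad N=1+\lceil t^2+bt\rceil .
$$

Replace each transition operator $Q$ from Lemma 8 by $(1-p)I+pQ$. The new chain is reversible, and its norm on mean-zero functions is at most $1-p/t=1-1/\tau\le\rho$.

The number of moves in a run of length $n$ is binomial, with mean and variance at most $t^2$. By Chebyshev's inequality, it exceeds $N-1$ with probability at most $\eta/4$. Outside this event, the run is a function of the first $N$ states of the original chain and of independent move times. The distance is therefore at most $N^3\lambda^{-N/2}\varepsilon+\eta/2$.

For $t\ge2$ we have $N\lesssim_\eta t^2$ and

$$
N\log(1/\lambda)\le\frac{t^2+bt+2}{t-1}\le t+4+2b .
$$

Thus $N^3\lambda^{-N/2}\lesssim_\eta t^6e^{t/2}$, and a small $c_\eta$ makes the distance at most $\eta$.

**The second range of (4).** Use sticky chains. With probability at least $1-\eta/2$, they use at most $N=1+\lceil2t/\eta\rceil$ draws. Under the first prior, the coordinates of $N$ draws are independent $N(0,I_N)$ vectors. Under the second, they are independent $N(0,I_N+\varepsilon(\mathbf 1\mathbf 1^\top-I_N))$ vectors.

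We have $\varepsilon\le1/2$, and $x-\log(1+x)\le x^2$ for $x\ge-1/2$. The Kullback–Leibler divergence of the second law from the first is therefore at most $d\varepsilon^2N^2/2$. By Pinsker's inequality, the two runs are within $\varepsilon N\sqrt d/2+\eta/2$. This is at most $\eta$ for small $c_\eta$. ∎

## C Proof of Theorem 4

All constants in this appendix may depend on $(\alpha,\kappa)$.

We use Caffarelli's contraction theorem [18] in the following form (see [19]). If $e^{-V_1}$ and $e^{-V_2}$ are smooth densities with $\nabla^2V_1\preceq aI$ and $\nabla^2V_2\succeq bI$, $b>0$, then the optimal transport map from the first to the second is $\sqrt{a/b}$-Lipschitz.

Let $T$ be the optimal map from $N(0,I_d)$ to $P_0$. Applying the theorem in both directions shows that $T$ is a $1$-Lipschitz bijection with a Lipschitz inverse $S$. As $T$ is the gradient of a convex function, $\nabla S\succeq I$ almost everywhere. In particular, $\operatorname{div}S\ge d$. Let $P_z$ be the image of $G_z$ under $T$, and put $\theta(z)=\operatorname{KSD}(P_0,P_z)$.

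**Lemma 9.** *Under Assumption 2, $\operatorname{tr}(C_\star)\asymp d$ and $\|C_\star\|_{\rm HS}\asymp\sqrt d$. There is also a constant $q_0>0$ such that, for every $\varepsilon\in(0,1)$, the following hold with probability at least $q_0$ over $Z\sim N(0,I_d)$:*

$$
\mathbb E_{P_Z}K(X,X)\lesssim d,\qquad\|\Sigma_{P_Z}\|_{\rm HS}\lesssim\sqrt d,\qquad\theta(Z)^2\asymp\varepsilon d .
\tag{7}
$$

*Proof.* **Diagonal moments.** We have $K(x,x)=|s_0(x)|^2+2d\int\gamma\,d\pi$, and $\int\gamma\,d\pi\le\alpha/d$. Also $\mathbb E_{P_0}|s_0|^2=\mathbb E_{P_0}\operatorname{tr}\nabla^2V\in[d,\kappa d]$. Hence $\operatorname{tr}(C_\star)\asymp d$.

Let $x_0$ minimize $V$. Then $|s_0(x)|\le\kappa|x-x_0|$ and

$$
\mathbb E_{P_0}|X-x_0|^2\le\mathbb E_{P_0}\langle\nabla V(X),X-x_0\rangle=d .
$$

For $W\sim N(0,I_d)$ we have $|T(\sqrt\varepsilon z+\sqrt{1-\varepsilon}\,W)-T(W)|\le|z|+|W|$. It follows that

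$$
\mathbb E_{P_z}|s_0|^2\le\mathbb E_{P_z}K(X,X)\lesssim d+|z|^2 .
\tag{8}
$$

**Upper bounds on the Hilbert–Schmidt norms.** Write $k(x,y)=\mathbb Ee^{i\omega\cdot(x-y)}$, where $\gamma\sim\pi$ and $\omega\mid\gamma\sim N(0,2\gamma I_d)$. Every $f\in\mathcal H$ with $\|f\|\le1$ has the form $f(x)=\mathbb E[\varphi(\omega)e^{i\omega\cdot x}]$ with $\varphi$ taking values in $\mathbb C^d$ and $\mathbb E|\varphi|^2\le1$. For a unit vector $u$, Cauchy–Schwarz gives

$$
|f|\le1,\qquad|\partial_uf|^2\le\mathbb E(u\cdot\omega)^2\le\frac{2\alpha}d,\qquad
|\partial_u\operatorname{div}f|^2\le\mathbb E\bigl[(u\cdot\omega)^2|\omega|^2\bigr]\le12\alpha^2 .
$$

The function $h=\langle f,\xi\rangle=s_0\cdot f+\operatorname{div}f$ therefore satisfies $|\nabla h|^2\lesssim1+|s_0|^2/d$.

The law $P_z$ is a $1$-Lipschitz image of a standard Gaussian, so $\operatorname{Var}_{P_z}h\le\mathbb E_{P_z}|\nabla h|^2$. With (8), this gives $\|\Sigma_{P_z}\|_{\rm op}\lesssim1+|z|^2/d$, and so

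$$
\|\Sigma_{P_z}\|_{\rm HS}^2\le\|\Sigma_{P_z}\|_{\rm op}\operatorname{tr}(\Sigma_{P_z})\lesssim d\,(1+|z|^2/d)^2 .
\tag{9}
$$

The same argument at $P_0$ gives $\|C_\star\|_{\rm HS}^2\lesssim d$.

**Lower bound on $\|C_\star\|_{\rm HS}$.** Let $g=k(x_0,\cdot)\ge0$. The vector fields $f_j=g\,e_j$, $j\le d$, are orthonormal in $\mathcal H$. Put $h_j=\langle f_j,\xi\rangle=\partial_j(p_0g)/p_0$. Jensen's inequality gives $\mathbb E_{P_0}g\ge e^{-\alpha}$. Integration by parts then yields

$$
-\sum_{j=1}^d\mathbb E_{P_0}[h_jS_j]=\mathbb E_{P_0}[g\operatorname{div}S]\ge e^{-\alpha}d .
\tag{10}
$$

Since $\mathbb E_{P_0}|S|^2=d$, Cauchy–Schwarz gives $\sum_j\langle C_\star f_j,f_j\rangle=\sum_j\mathbb E_{P_0}h_j^2\ge e^{-2\alpha}d$. Hence $\|C_\star\|_{\rm HS}^2\ge e^{-4\alpha}d$.

**Separation.** Let $Y=\sqrt\varepsilon Z+\sqrt{1-\varepsilon}\,W$ with $W$ independent of $Z$, and let $X=T(Y)$. Then $X\sim P_0$ and $\mu_{P_Z}=\mathbb E[\xi(X)\mid Z]$. Conditioning on $Z$ contracts mean-zero functions of $Y$ by the factor $\sqrt\varepsilon$ in $L^2$. Thus

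$$
\mathbb E\,\theta(Z)^2\le\varepsilon\operatorname{tr}(C_\star)\lesssim\varepsilon d .
$$

Also $\mathbb E[Z\mid X]=\sqrt\varepsilon\,S(X)$, so (10) gives

$$
\mathbb E\bigl[\theta(Z)|Z|\bigr]\ge-\mathbb E\Bigl\langle\mu_{P_Z},\sum_jZ_jf_j\Bigr\rangle=-\sqrt\varepsilon\sum_j\mathbb E_{P_0}[h_jS_j]\ge e^{-\alpha}\sqrt\varepsilon\,d .
$$

Put $a=\theta(Z)/\sqrt{\varepsilon d}$ and $b=|Z|/\sqrt d$. We have $\mathbb Ea^2\lesssim1$, $\mathbb Eb\le1$, $\mathbb Eb^4\le3$ and $\mathbb E[ab]\ge e^{-\alpha}$. By Hölder's inequality,

$$
\tfrac12e^{-\alpha}\le\mathbb E\bigl[ab\,\mathbf 1\{a\ge\tfrac12e^{-\alpha}\}\bigr]\lesssim\mathbb P\bigl(a\ge\tfrac12e^{-\alpha}\bigr)^{1/4}.
$$

The last probability is therefore at least a constant $2q_0>0$. By Markov's inequality there is a constant $L$ with $\mathbb P(\max\{a,b\}>L)\le q_0$. On the event $\{\frac12e^{-\alpha}\le a\le L,\ b\le L\}$, the bounds (8) and (9) give (7). ∎

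**Completion of the proof.** Apply Proposition 5 with $\eta=q_0/2$ and any $\varepsilon$ satisfying (4), and map every state through $T$. Since $T$ is a bijection, this preserves the Markov property, reversibility, condition (1) and the total variation bound. The invariant law is now $P_0$ under the first prior and $P_Z$ under the second.

On the event (7), we have $P_Z\in\mathcal C(A_0)$ for a constant $A_0$, and $\theta(Z)\ge2m$ with $m=c_1\sqrt{\varepsilon d}$. Given an estimator $\hat\theta$, let $q$ be the supremum of $\mathbb P(|\hat\theta-\operatorname{KSD}(P_0,P)|\ge m)$ over reversible chains in the model.

The event $\{\hat\theta\ge m\}$ has probability at most $q$ under the first mixture, and at least $q_0(1-q)$ under the second. Hence $q_0(1-q)-q\le q_0/2$, which gives $q\ge q_0/4$. Taking the largest $\varepsilon$ allowed by (4) gives

$$
m\asymp t^{-3}e^{-t/4}\sqrt d+d^{1/4}t^{-1/2}.
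$$

By Lemma 9, this proves part (a).

If $\varepsilon\lesssim d^{-1/2}$, then on the event (7) we also have

$$
\|\Sigma_{P_Z}+\mu_{P_Z}\otimes\mu_{P_Z}\|_{\rm HS}\le\|\Sigma_{P_Z}\|_{\rm HS}+\theta(Z)^2\lesssim\sqrt d .
$$

After enlarging $A_0$, the argument then uses only laws in $\mathcal P(A_0)\cap\mathcal D(A_0)$. Under the hypotheses of part (b), $t^{-6}e^{-t/2}\ge r^{-1/2}$. The choice $\varepsilon=c_\eta r^{-1/2}\asymp d^{-1/2}$ is therefore allowed, and it gives $m\asymp\|C_\star\|_{\rm HS}^{1/2}$. This proves part (b).

Likewise, for every $t\ge2$, the choice $\varepsilon=c_\eta/(t\sqrt d)$ gives a lower bound of order $\sqrt{\|C_\star\|_{\rm HS}/t}$ over $\mathcal P(A)\cap\mathcal D(A)$, as used in Corollary 6. ∎
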